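\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\D}{\mathcal D(a)}

\begin{document}

\title{On discrimination between distribution tails\\ from dependent observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rodionov proved that two classes of distribution tails can be told apart by the largest order statistics if the observations are independent and certain ratios of tails are monotone. We remove both assumptions. For an arbitrary separating distribution, an arbitrary heavier tail and an arbitrary mixing rate, we find the necessary and sufficient condition on the number of order statistics under which consistent tests exist. One test, which does not use the mixing rate, attains it. We also find the exact, more restrictive, conditions for Rodionov's own test and for all tests based on excesses. No maximum domain of attraction is assumed.
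\end{abstract}

\section{Introduction}

Let $X_1,X_2,\ldots$ be random variables with a common distribution function (d.f.) $F$. We assume neither independence nor stationarity. All d.f.'s of observations, and the d.f. $F_0$ below, are continuous with right endpoint $+\infty$. Put $\overline F=1-F$ and $\Lambda_F=-\ln\overline F$. If $\overline G(x)/\overline H(x)\to0$ as $x\to\infty$, we call $G$ lighter than $H$, and $H$ heavier than $G$. Let $X_{(1)}\le\ldots\le X_{(n)}$ be the order statistics of the first $n$ observations. The problem is to decide from $X_{(n-k)},\ldots,X_{(n)}$ on which side of a given d.f. $F_0$ the tail of $F$ lies.

For independent observations Rodionov \cite{R} proposed the following analogue of the Hill estimator \cite{Hill}, where $\Lambda_0=\Lambda_{F_0}$:
\[
R_{k,n}=\frac1k\sum_{i=0}^{k-1}V_i,\qquad V_i=\Lambda_0(X_{(n-i)})-\Lambda_0(X_{(n-k)}).
\]
His main result \cite[Theorem 2]{R} gives $\sqrt k(R_{k,n}-1)\to\pm\infty$ in probability as $k\to\infty$, $k/n\to0$, provided that $F$ and $F_0$ satisfy a monotonicity requirement, the B-condition. The sign shows which tail is heavier. His Theorem 3 treats the weaker C-condition when $k$ exceeds a power of $\ln n$ greater than two. Later work covers discrete tails \cite{KoR}, statistics of Kolmogorov--Smirnov and omega-squared type \cite{KaR}, and location- and scale-free procedures \cite{R2}. As far as we know, these results all concern independent samples.

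Insurance, network and environmental data are usually dependent, and their large values come in clusters. For such data the literature concentrates on estimation. Sufficient conditions for consistency or asymptotic normality of the Hill estimator are given in \cite{Hsing,RS,JHill}; see also the survey \cite{Drees} and, for a conditional version, \cite{BGH}. Zeevi and Glynn \cite{ZG} estimate the decay rate of a roughly exponential tail from the maximum of a mixing sequence.

We determine exactly when discrimination remains possible under a prescribed mixing rate, however slow or irregular. Theorem \ref{T1} answers this for all tests at once and needs no monotonicity or regularity of the tails. Theorem \ref{T2} answers it for tests that use only the excesses $V_i$. Theorem \ref{T3} gives the necessary and sufficient condition for the conclusions of \cite[Theorems 2 and 3]{R}, of which the independent case is one instance. The three answers differ. In particular, discrimination can be possible with so few order statistics that every test based on excesses fails.

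Several ingredients are known. The level of our first test rests on R\"uger's inequality \cite{Ruger}. The block argument of Lemma \ref{L1} is standard \cite{Rio}. Under the B-condition, the sufficiency part of Theorem \ref{T3} reduces to consistency of the Hill estimator, a result of the kind proved in \cite{Hsing,JHill}. Long stays at high levels were used in \cite{DMR} to show that mixing conditions are sharp. We produce them with max-infinitely divisible sequences, whose mixing properties are studied in \cite{DE}. Our contribution is the three exact criteria and the constructions that prove their necessity.

Section 2 introduces the model and the tests, and Section 3 compares the tests for the usual mixing rates. The results are stated in Section 4 and proved in Section 5.

\section{The model and the tests of discrimination}

Throughout, $k=k(n)\ge1$, $k/n\to0$ and $\ell=\ell_n=\ln(n/k)$. Let $\mathcal F_i=\sigma(X_1,\ldots,X_i)$, trivial for $i\le0$. Following \cite{Rio,DP}, we measure dependence by
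\[
a_X(m)=\sup_{i\ge1}\,\sup_{x}\,\sup_{A\in\mathcal F_i}
\bigl|P(A\cap\{X_{i+m}>x\})-P(A)\overline F(x)\bigr|,\qquad m\ge1.
\]
This is at most the strong mixing coefficient. The latter is at most $\beta(m)$, the total variation distance between the joint law of the past and the future at lag $m$ and the product of their laws.

\begin{definition}
A rate is a sequence $1=a(0)\ge a(1)\ge\ldots$ tending to zero. The class $\D$ consists of the identically distributed sequences such that $a_X(m)\le Ma(m)$ for some $M\ge1$ and all $m\ge1$.
\end{definition}

Independence corresponds to $a(1)=0$. The criteria involve the three quantities
\begin{gather*}
m_n=\min\{m\ge1:\ na(m)\le m\},\\
\delta_n^2=\frac1k\sum_{m=0}^{m_n-1}\min\Bigl(1,\frac{na(m)}k\Bigr),\qquad
\Delta_n^2=\frac1k\sum_{m=0}^{m_n-1}w\Bigl(\frac{na(m)}k\Bigr),
\end{gather*}
where $w(x)=\int_0^\infty t\min(e^{-t},x)\,dt$. Thus $w(x)=1$ for $x\ge1$, and $w(e^{-t})=e^{-t}(1+t+t^2/2)$ for $t\ge0$. The definition gives $m_n\le n$, $m_n/n\to0$ and
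\begin{equation}\label{mn}
na(m_n)\le m_n,\qquad na(m)\ge m_n/2\quad\text{for }0\le m<m_n.
\end{equation}
Consequently,
\begin{equation}\label{dd}
\max\Bigl\{\frac1k,\ \frac{m_n}k\min\Bigl(1,\frac{m_n}{2k}\Bigr)\Bigr\}\le\delta_n^2\le\Delta_n^2\le\frac{m_n}k .
\end{equation}
So $\delta_n\to0$, $\Delta_n\to0$ and $m_n=o(k)$ are equivalent.

Let $\Theta^-$ and $\Theta^+$ be the classes of all d.f.'s lighter and heavier than $F_0$. To treat the two conditions of \cite{R} together, fix $r\in[0,1]$ and put
\[
g(t)=g_r(t)=\int_0^t\max(1,s)^{-r}\,ds,\qquad t\in\mathbb R.
\]
This function is increasing, concave and $1$-Lipschitz, and it tends to $+\infty$.

\begin{definition}
The condition $B_r(G,H)$ holds if, for some $\varepsilon\in(0,1)$ and $x_0$, the function $\Lambda_G-\varepsilon g_r(\Lambda_G)-\Lambda_H$ is nondecreasing on $(x_0,\infty)$. The class $\Theta_r^-$ consists of the d.f.'s $F$ satisfying $B_r(F,F_0)$. The class $\Theta_r^+$ consists of those satisfying $B_r(F_0,F)$ and, when $r>0$, also $\Lambda_0\le C_F\Lambda_F$ on $(x_0,\infty)$ for some constant $C_F$.
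\end{definition}

Clearly $\Theta_r^\pm\subset\Theta^\pm$.

\begin{example}\rm
$B_0$ is the B-condition of \cite{R}, and $B_1$ is the C-condition. The alternatives in Theorems 2 and 3 of that paper are exactly $\Theta_0^-\cup\Theta_0^+$ and $\Theta_1^-\cup\Theta_1^+$. Two normal laws with equal variances and different means satisfy $B_{1/2}$.
\end{example}

\begin{example}\rm
Every identically distributed strongly mixing sequence belongs to some $\D$. The converse is false. Let $U_0$ be uniform on $(0,1)$, let $U_i=(U_{i-1}+b_i)/2$ with independent fair bits $b_i$, and let $X_i=F^\leftarrow(U_i)$, where $F^\leftarrow(t)=\min\{x:F(x)\ge t\}$. This sequence is not strongly mixing \cite{Andrews}. Given the past, $U_{i+m}$ is uniform on a grid of mesh $2^{-m}$, so $a_X(m)\le2^{-m}$.
\end{example}

A test is a sequence $\varphi_n$ of $[0,1]$-valued Borel functions of $(X_{(n-k)},\ldots,X_{(n)})$. It is \emph{based on excesses} if it depends only on $V_0,\ldots,V_{k-1}$. Let $\alpha\in(0,1)$, and let $u_{1-\alpha}$ be the standard normal quantile. We consider three rules for deciding in favour of the heavier class:
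\begin{align}
n\overline F_0(X_{(n-k)})&\le\alpha k,\label{tO}\\
V_{\lfloor k/2\rfloor}&>\ln2,\label{tV}\\
R_{k,n}&>1+u_{1-\alpha}/\sqrt k.\label{tR}
\end{align}
The first is of R\"uger's type, the second uses a single spacing in the spirit of Pickands \cite{Pickands}, and the third is the test of \cite{R}. None of them involves the rate $a$.

\begin{definition}
A test separates classes $A_0$ and $A_1$ if $E\varphi_n\to0$ for every sequence in $\D$ with $F\in A_0$, and $E\varphi_n\to1$ for every sequence in $\D$ with $F\in A_1$. The classes are confounded if there are $c>0$ and two strictly stationary sequences with $\beta(m)=O(a(m))$ and with marginals in $A_0$ and $A_1$ such that every test satisfies
\[
\limsup_{n\to\infty}\bigl(E_0\varphi_n+E_1(1-\varphi_n)\bigr)\ge c.
\]
\end{definition}

If the classes are confounded, no test of asymptotic level below $c$ is consistent. Our positive results use only $a_X$ and our counterexamples are stationary and $\beta$-mixing. Hence the criteria stay the same if $\D$ is defined by strong mixing or by $\beta$-mixing, with or without stationarity.

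\section{Comparison of the tests}

Here we evaluate the criteria of Section 4 for the usual rates. We write $x_n\gg y_n$ for $x_n/y_n\to\infty$ and put $\kappa=k/m_n$.

Under independence $m_n=1$ and $\delta_n^2=\Delta_n^2=1/k$. For $a(m)=e^{-\tau m}$ we have $m_n\asymp\ln n$, and $\delta_n^2\asymp\Delta_n^2\asymp\ell_n/k$ when $\kappa\to\infty$. For $a(m)=(1+m)^{-\tau}$ we have $m_n\asymp n^{1/(1+\tau)}$. Splitting the sums at $m\asymp(n/k)^{1/\tau}$ gives, when $\kappa\to\infty$,
\[
(\delta_n^2,\ \Delta_n^2)\asymp
\begin{cases}
(\kappa^{-1-1/\tau},\ \kappa^{-1-1/\tau}),&\tau>1,\\
(\kappa^{-2}\ln\kappa,\ \kappa^{-2}\ln^3\kappa),&\tau=1,\\
(\kappa^{-2},\ \kappa^{-2}\ln^2\kappa),&\tau<1.
\end{cases}
\]

Under the B-condition the tests \eqref{tV} and \eqref{tR} need $k\gg m_n$. The test \eqref{tO} works for every $k\ge1$ if the rate is geometric, and exactly for $k\ge m_nn^{-o(1)}$ if it is polynomial. Against a particular alternative the gain is larger. If $\overline F_0=\overline H^{\,\gamma}$ with $\gamma>1$, as for two exponential or two Pareto laws, then the exact condition for the polynomial rate is $k\gg n^{1-\gamma\tau/(1+\tau)}$. This bound is smaller than $m_n$ by a power of $n$. The results under the C-condition are given in Table 1.

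\begin{center}\small
\textbf{Table 1.} Necessary and sufficient conditions for separating $\Theta_1^-$ and $\Theta_1^+$.\\[1ex]
\begin{tabular}{|l|c|c|c|}\hline
Rate&Test \eqref{tR}&Tests based on excesses&All tests\\ \hline
independence&$k\gg\ln^2n$&$k\gg\ln^2n$&any $k$\\
geometric&$k\gg\ln^3n$&$k\gg\ln^3n$&$k\ge(\ln n)^{1-o(1)}$\\
polynomial, $\tau>1$&$\kappa\gg(\ln n)^{2\tau/(1+\tau)}$&$\kappa\gg(\ln n)^{2\tau/(1+\tau)}$&$\kappa\ge(\ln n)^{-o(1)}$\\
polynomial, $\tau=1$&$\kappa\gg\ln n\,(\ln\ln n)^{3/2}$&$\kappa\gg\ln n\,(\ln\ln n)^{1/2}$&$\kappa\ge(\ln n)^{-o(1)}$\\
polynomial, $\tau<1$&$\kappa\gg\ln n\,\ln\ln n$&$\kappa\gg\ln n$&$\kappa\ge(\ln n)^{-o(1)}$\\ \hline
\end{tabular}
\end{center}

\section{Main results}

In this section $F_0$ and the rate $a$ are arbitrary. For $H\in\Theta^+$ put
\[
\chi_H(p)=\overline F_0\bigl(H^\leftarrow(1-p)\bigr),\qquad0<p<1.
\]
This function is nondecreasing, and $\chi_H(p)=o(p)$ as $p\to0$.

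\begin{theorem}\label{T1}
Let $H$ be any d.f. heavier than $F_0$, and consider the condition
\begin{equation}\label{main}
\frac nk\,\chi_H\Bigl(\frac{Km_n}n\Bigr)\to0\quad\text{for every }K>0.
\end{equation}
\begin{enumerate}
\item[\rm(i)] Under any dependence, the upper limit of the probability of \eqref{tO} is at most $\alpha\limsup_{x\to\infty}\overline F(x)/\overline F_0(x)$.
\item[\rm(ii)] If \eqref{main} holds, the probability of \eqref{tO} tends to $1$ for every $\alpha$ and every sequence in $\D$ with $F=H$.
\item[\rm(iii)] If \eqref{main} fails, there is a d.f. $G$ with $\overline G(x)\le\overline F_0(x)$ for large $x$ such that $\{G\}$ and $\{H\}$ are confounded. If moreover $H/F_0$ is eventually nondecreasing, one can take $G(x)=F_0(x)$ for large $x$.
\end{enumerate}
\end{theorem}

The last assumption holds, for example, if there are densities with $F_0'/H'\to0$. In that case \eqref{main} is the exact criterion for two given tails. For classes of tails we obtain the following, where $\ln_+=\max(\ln,0)$.

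\begin{corollary}\label{C1}
\begin{enumerate}
\item[\rm(i)] If $m_n=O(k)$, the test \eqref{tO} separates $\Theta^-$ and $\Theta^+$. Otherwise these classes are confounded.
\item[\rm(ii)] If $\ln_+(m_n/k)=o(g_r(\ell_n))$, the test \eqref{tO} separates $\Theta_r^-$ and $\Theta_r^+$. Otherwise these classes are confounded.
\end{enumerate}
\end{corollary}

The excesses do not change when $\overline F_0$ is multiplied by a constant. The next theorem gives the cost of this invariance.

\begin{theorem}\label{T2}
Let $k\to\infty$ and $r\in[0,1]$. If $\delta_n\ell_n^r\to0$, the test \eqref{tV} separates $\Theta_r^-$ and $\Theta_r^+$. Otherwise no test based on excesses separates them.
\end{theorem}

We turn to the statistic $R_{k,n}$ itself.

\begin{theorem}\label{T3}
Let $k\to\infty$ and $r\in[0,1]$. The following are equivalent.
\begin{enumerate}
\item[\rm(a)] $\Delta_n\ell_n^r\to0$.
\item[\rm(b)] For every sequence in $\D$, $\sqrt k(R_{k,n}-1)$ tends in probability to $-\infty$ if $F\in\Theta_r^-$ and to $+\infty$ if $F\in\Theta_r^+$.
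\item[\rm(c)] For some constants $c_n$, the test $R_{k,n}>c_n$ separates $\Theta_r^-$ and $\Theta_r^+$.
\end{enumerate}
Under these conditions the two-sided test $|R_{k,n}-1|>(\Delta_n\ell_n^{-r})^{1/2}$ separates the d.f.'s that eventually coincide with $F_0$ from $\Theta_r^-\cup\Theta_r^+$.
\end{theorem}

Every rate admits a suitable $k$: if $k=\lceil\sqrt{nm_n}\,\rceil$, then $\Delta_n\le e^{-\ell_n/2}$ by \eqref{dd}. The proof also shows that the convergence in (b) is uniform once $M$, $\varepsilon$, $C_F$ and an upper bound for $\Lambda_F(x_0)$ are fixed. We do not claim a standard normal limit for $F=F_0$, since it fails in general under dependence.

\section{Auxiliary results and proofs}

\subsection{Auxiliary results}

The letters $C,c$ denote positive constants that do not depend on $n$. The variables $\xi_i=\Lambda_F(X_i)$ are standard exponential. Put
\[
N(u)=\sum_{i=1}^nI(\xi_i>u),\qquad T(u)=\sum_{i=1}^n(\xi_i-u)_+=\int_u^\infty N(t)\,dt.
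\]

\begin{lemma}\label{L1}
For a sequence in $\D$, $0<v<n$ and $u=\ln(n/v)$,
\begin{align*}
E|N(u)-v|&\le C\Bigl(\sum_{m=0}^{m_n-1}\min(v,na(m))\Bigr)^{1/2}\le C\sqrt{vm_n},\\
E|T(u)-v|&\le C\Bigl(v\sum_{m=0}^{m_n-1}w\bigl(na(m)/v\bigr)\Bigr)^{1/2},
\end{align*}
where $C$ depends only on $M$.
\end{lemma}

\noindent\emph{Proof.} Write $q=m_n$. Let $\zeta_i$ be the centred summands of $N(u)$ or of $T(u)$; both sums have mean $v$. Put
\[
\gamma_m=\sup_i|E\zeta_i\zeta_{i+m}|,\qquad b=\sup_iE|E(\zeta_i\mid\mathcal F_{i-q})|.
\]
Let $W_j$ be the sum of the $\zeta_i$ over $(j-1)q<i\le\min(jq,n)$. The variables $W_j-E(W_j\mid\mathcal F_{(j-2)q})$ with even $j$ are orthogonal, and so are those with odd $j$. Their second moments are at most $EW_j^2$. Hence
\begin{equation}\label{block}
E\Bigl|\sum_{i=1}^n\zeta_i\Bigr|\le\Bigl(2\sum_jEW_j^2\Bigr)^{1/2}+nb\le2\Bigl(n\sum_{m=0}^{q-1}\gamma_m\Bigr)^{1/2}+nb.
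\end{equation}
For $t>0$ the event $\{\xi_i>t\}$ has the form $\{X_i>x\}$. Therefore, for $s,t>0$ and $m\ge0$,
\begin{align*}
|\operatorname{Cov}(I(\xi_i>s),I(\xi_{i+m}>t))|&\le M\min(e^{-\max(s,t)},a(m)),\\
E|P(\xi_i>t\mid\mathcal F_{i-q})-e^{-t}|&\le2M\min(e^{-t},q/n).
\end{align*}

For $N(u)$ this gives $n\gamma_m\le M\min(v,na(m))$ and $nb\le2M\min(v,q)$. By \eqref{mn}, $\min(v,q)^2\le2\sum_{m<q}\min(v,na(m))$, and \eqref{block} yields the first bound.

For $T(u)$ we integrate the two inequalities over $s,t>u$. With $h(t)=\min(e^{-t},q/v)$ we get $n\gamma_m\le2Mv\,w(na(m)/v)$ and $nb\le2Mv\int_0^\infty h$. By \eqref{mn} and the inequality $w(2x)\le2w(x)$,
\[
\Bigl(v\int_0^\infty h\Bigr)^2=2v^2\int_0^\infty h(t)\int_0^th(s)\,ds\,dt\le2qv\,w(q/v)\le4v\sum_{m<q}w\bigl(na(m)/v\bigr).
\]
Now \eqref{block} yields the second bound. \hfill$\square$

\medskip
Put $V_i^*=\xi_{(n-i)}-\xi_{(n-k)}$ and $R^*=k^{-1}\sum_{i<k}V_i^*=k^{-1}T(\xi_{(n-k)})$. The last identity also holds when there are ties.

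\begin{lemma}\label{L2}
For a sequence in $\D$ and $m_n=o(k)$,
\begin{gather*}
\xi_{(n-k)}=\ell+O_P(\delta_n),\qquad V^*_{\lfloor k/2\rfloor}=\ln2+O_P(\delta_n),\\
R^*=T(\ell)/k+O_P(\delta_n)=1+O_P(\Delta_n).
\end{gather*}
\end{lemma}

\noindent\emph{Proof.} Let $s\in\{1/2,1\}$ and $0<x\le1$. The inequality $\xi_{(n-\lfloor sk\rfloor)}>u$ is equivalent to $N(u)>sk$. Apply Lemma \ref{L1} with $v=ske^{\pm x}$. Since $|v-sk|\ge kx/4$ and $E|N(u)-v|\le Ck\delta_n$, Markov's inequality gives
\[
P\bigl(|\xi_{(n-\lfloor sk\rfloor)}-\ell+\ln s|>x\bigr)\le C\delta_n/x.
\]
As $\delta_n\to0$, the first two relations follow. Further,
\[
|T(\xi_{(n-k)})-T(\ell)|\le|\xi_{(n-k)}-\ell|\max(k,N(\ell)).
\]
It remains to use $EN(\ell)=k$ and $E|T(\ell)-k|\le Ck\Delta_n$. \hfill$\square$

\medskip
All our counterexamples come from one construction. Take a subsequence $n_j$ and levels $z_j\to\infty$, each determined by $n_j$, and put $p_j=e^{-z_j}$. By passing to a further subsequence we always arrange that $z_1$ is large and
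\begin{equation}\label{sparse}
z_{j+1}>z_j+1,\qquad n_jp_{j+1}\le2^{-j}.
\end{equation}
We call $I_j=[z_j,z_{j+1})$ the $j$th band. When this band is under discussion, $n$, $k$, $m_n$ and $\ell$ stand for their values at $n=n_j$.

Let $\mu$ be a measure on the pairs $(z,L)\in\mathbb R\times\{1,2,\ldots\}$. Its first marginal is assumed to be at most $e^{-z}dz$, with equality near $-\infty$. We call $\mu$ \emph{admissible} if $L=1$ for $z<z_1$, $L\le m_{n_j}$ for $z\in I_j$, and
\begin{equation}\label{adm}
\mu\{z\in I_j,\ L>m\}\le C_0a(m)\qquad\text{for some $C_0$ and all }j,m\ge1.
\end{equation}
Take a Poisson process of points $(z,L,t)$, $t\in\mathbb Z$, with intensity $L^{-1}\mu(dz,dL)$ for each $t$. A point has height $z$ and length $L$, and it covers the indices $t,\ldots,t+L-1$. Let $Z_i$ be the largest height of a point covering $i$. The heights of the points covering $i$ form a Poisson process whose intensity is the first marginal of $\mu$. Thus $(Z_i)$ is strictly stationary and $P(Z_i\le y)=\exp(-\mu\{z>y\})$.

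A point of length $L$ meets $\{1,\ldots,n\}$ for $n+L-1\le nL$ values of $t$. By \eqref{sparse},
\begin{equation}\label{high}
E\,\#\{\text{points of height}\ge z_{j+1}\text{ meeting }\{1,\ldots,n_j\}\}\le2^{-j}.
\end{equation}

\begin{lemma}\label{L3}
If $\mu$ is admissible, then $(Z_i)$ satisfies $\beta(m)\le3(C_0+2)a(m)$.
\end{lemma}

\noindent\emph{Proof.} The mean number of points covering both $0$ and $m$ is $\int(L-m)_+L^{-1}d\mu\le\mu\{L>m\}$. Deleting them makes $(Z_i)_{i\le0}$ and $(Z_i)_{i\ge m}$ independent. It changes their joint law, and each of the two marginal laws, by at most $\mu\{L>m\}$ in total variation. So $\beta(m)\le3\mu\{L>m\}$; compare \cite[Theorem 2.1]{DE}.

Let $j$ be the first index with $m_{n_j}>m$. If there is none, then $\mu\{L>m\}=0$. Earlier bands contribute nothing to $\mu\{L>m\}$, and the $j$th contributes at most $C_0a(m)$. All later bands together contribute at most $p_{j+1}\le1/n_j\le2a(m)$, by \eqref{mn}. \hfill$\square$

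\medskip
To return to the scale of $F_0$, put $J(y)=\min\{x:\Lambda_0(x)\ge y\}$ for $y\ge1$, and $J(y)=J(1)+y-1$ for $y<1$. This map is strictly increasing, and $\Lambda_0(J(y))=y$ for $y\ge1$. If $Y$ has a continuous d.f., then so does $J(Y)$, and
\begin{equation}\label{J}
P(J(Y)>x)=P(Y>\Lambda_0(x)),\qquad x\ge J(1).
\end{equation}
For $0<\eta\le1/20$ put
\[
\psi_\pm(z)=z\pm\eta g(z),\qquad\lambda(z)=-\ln\bigl(1-\exp(-e^{-z})\bigr).
\]
Then $\lambda(z)\ge z$, $1-e^{-z}\le\lambda'(z)\le1$, and $\lambda(z)-z\to0$ as $z\to\infty$.

\begin{lemma}\label{L4}
If $P(Z\le z)=\exp(-e^{-z})$, then the d.f. of $J(\psi_\pm(Z))$ belongs to $\Theta_r^\pm$.
\end{lemma}

\noindent\emph{Proof.} By \eqref{J}, for large $x$ we have $\Lambda_F(x)=\lambda(z)$, where $z$ solves $\Lambda_0(x)=\psi_\pm(z)$ and is nondecreasing in $x$. For $z\ge0$,
\[
(\psi_+-\varepsilon g(\psi_+)-\lambda)'\ge(\eta-2\varepsilon)g'(z),\qquad
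(\lambda-\varepsilon g(\lambda)-\psi_-)'\ge(\eta-\varepsilon)g'(z)-e^{-z}.
\]
With $\varepsilon=\eta/2$ both bounds are nonnegative for large $z$. Also $\psi_+\le2\lambda$ for $z\ge0$. \hfill$\square$

\medskip
The following proposition is the main step towards Theorem \ref{T1}(iii). It shows that the extra mass of a heavier tail can be placed in clusters so long that the sample may miss all of them.

\begin{proposition}
Let $K>0$, and let $p_j=Km_{n_j}/n_j$ satisfy \eqref{sparse}. Let $\theta\colon\mathbb R\to[0,1]$ be a Borel function equal to $1$ near $-\infty$, and put $Q(z)=\int_z^\infty\theta(s)e^{-s}ds$. Suppose that
\[
k(n_j)<m_{n_j}\ \text{ for all }j,\qquad\liminf_{j\to\infty}n_jQ(z_j)/k(n_j)>0.
\]
Then one probability space carries two strictly stationary sequences $(Z_i')$ and $(Z_i)$, with $\beta(m)=O(a(m))$ and with marginal d.f.'s $e^{-Q(z)}$ and $\exp(-e^{-z})$, that have the following property. For $n=n_j$ and large $j$, their $k+1$ largest order statistics coincide with probability bounded away from zero.
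\end{proposition}

\subsection{The proof of the proposition}

Take two independent families of points, called visible and hidden, whose measures have first marginals $\theta(z)e^{-z}dz$ and $(1-\theta(z))e^{-z}dz$. Below $z_1$ all lengths are $1$. In $I_j$ the visible points have length $k+1\le m_n$ and the hidden points have length $m_n$. Build $(Z_i')$ from the visible points and $(Z_i)$ from all the points. In both cases the left side of \eqref{adm} is at most $p_jI(m<m_n)\le2Ka(m)$, by \eqref{mn}. So Lemma \ref{L3} applies.

The number of visible points in $I_j$ whose covered indices all lie in $\{1,\ldots,n\}$ is Poisson with mean
\[
\frac{n-k}{k+1}\bigl(Q(z_j)-Q(z_{j+1})\bigr).
\]
Since $nQ(z_{j+1})\le2^{-j}$, this mean is at least some $c>0$ for large $j$. The number of hidden points of height at least $z_j$ that meet $\{1,\ldots,n\}$ is Poisson with mean at most $2np_j/m_n+2^{-j}\le2K+1$.

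With probability at least $(1-e^{-c})e^{-2K-1}$, the first number is positive and the second is zero. On this event the two samples have the same values in $[z_j,\infty)$, and there are at least $k+1$ such values. \hfill$\square$

\medskip
On the event of coincidence any test takes the same value on both samples. So if the same increasing map is applied to both sequences, the two resulting marginals are confounded.

\subsection{The proof of Theorem \ref{T1}}

(i) Put $y_n=F_0^\leftarrow(1-\alpha k/n)$, so that $y_n\to\infty$. The event \eqref{tO} means that more than $k$ observations are at least $y_n$. By Markov's inequality its probability is at most $n\overline F(y_n)/k=\alpha\overline F(y_n)/\overline F_0(y_n)$.

(ii) Fix $K\ge2$ and put $v=K\max(k,m_n)$. By Lemma \ref{L1}, for large $n$,
\[
P\bigl(N(\ln(n/v))\le k\bigr)\le\frac{C\sqrt{vm_n}}{v/2}\le\frac{2C}{\sqrt K}.
\]
Outside this event $\overline H(X_{(n-k)})<v/n$, and hence $\overline F_0(X_{(n-k)})\le\chi_H(v/n)$. By \eqref{main} and the relation $\chi_H(p)=o(p)$, we have $\chi_H(v/n)=o(k/n)$. So the lower limit of the probability of \eqref{tO} is at least $1-2C/\sqrt K$. Let $K\to\infty$.

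(iii) There are $K_0,c>0$ and a subsequence along which $\chi_H(K_0m_n/n)\ge ck/n$. Since $\chi_H(p)=o(p)$, we have $k=o(m_n)$ along it. We use the proposition with $K=6K_0$. Put
\[
h(z)=H^\leftarrow(\exp(-e^{-z})),\qquad z(x)=-\ln(-\ln H(x)).
\]
The map $h$ is strictly increasing, and $h(z)\le x$ if and only if $z\le z(x)$. For large $j$ we have $1-\exp(-e^{-z_j-1})\ge K_0m_n/n$, and therefore
\begin{equation}\label{low}
\overline F_0(h(z_j+1))\ge ck/n.
\end{equation}

Let $\theta=1$ below $z_1$. On $[z_j,z_j+1)$ let $\theta$ be the constant for which $\int_{z_j}^{z_j+1}\theta e^{-s}ds=ck/(2n)$, and let $\theta=0$ elsewhere. Since $k=o(m_n)$, we may assume that $\theta\le1$ and $k<m_n$ in every band. By \eqref{sparse}, $ck/(2n)\le Q(z_j)\le ck/n$ for large $j$, so the proposition applies.

The variable $h(Z_i)$ has d.f. $H$, and $h(Z_i')$ has the continuous d.f. $G(x)=e^{-Q(z(x))}$ with infinite endpoint. So $\{G\}$ and $\{H\}$ are confounded. If $z_{j-1}+1\le z(x)<z_j+1$ and $j$ is large, then $x<h(z_j+1)$, and \eqref{low} gives
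\[
\overline G(x)\le Q(z(x))\le Q(z_j)\le ck/n\le\overline F_0(x).
\]

Finally, suppose that $H/F_0$ is eventually nondecreasing. Then for large $x$ the quantity $-\ln F_0(x)$ is a nondecreasing $1$-Lipschitz function of $-\ln H(x)=e^{-z(x)}$, vanishing at zero. So we may choose $\theta$ instead so that $Q(z(x))=-\ln F_0(x)$ for large $x$. By \eqref{low}, $Q(z_j)\ge\overline F_0(h(z_j))\ge ck/n$. The proposition applies again, and now $G(x)=F_0(x)$ for large $x$. \hfill$\square$

\subsection{The proof of the corollary}

By Theorem \ref{T1}(i), the probability of \eqref{tO} tends to zero on $\Theta^-$. For the positive assertions it is therefore enough to verify \eqref{main}.

(i) If $m_n=O(k)$, then \eqref{main} follows from $\chi_H(p)=o(p)$. Otherwise choose a subsequence with $k<m_n$ and $k/m_n\to0$. Take $K=1$, $\theta=1$ below $z_1$, and $\theta=k/m_n$ on $I_j$. Then $Q(z_j)\ge(1-e^{-1})k/n$, so the proposition applies. Also $Q(z)=o(e^{-z})$.

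The function $\psi(z)=(z-\ln Q(z))/2$ is an increasing bijection of $\mathbb R$. Let $x\to\infty$ and define $z$ by $\Lambda_0(x)=\psi(z)$. Then $\overline F_0(x)=(e^{-z}Q(z))^{1/2}$. By \eqref{J}, the tails of $J(\psi(Z_i'))$ and $J(\psi(Z_i))$ at $x$ are equivalent to $Q(z)$ and $e^{-z}$. So their d.f.'s lie in $\Theta^-$ and $\Theta^+$ respectively.

(ii) Put $b_n=\ln_+(m_n/k)$, and suppose first that $b_n=o(g(\ell))$. For $H\in\Theta_r^+$ and large $x$ we have $\Lambda_0\ge\Lambda_H+\varepsilon g(\Lambda_0)-C$. In particular $\Lambda_0\ge\Lambda_H$ eventually, and so $\chi_H(p)\le Cp\,e^{-\varepsilon g(\ln(1/p))}$ for small $p$. Take $K\ge1$ and $p=Ke^{b_n}k/n\ge Km_n/n$. Since $g$ is $1$-Lipschitz,
\[
\frac nk\chi_H(p)\le CK^2\exp\bigl(2b_n-\varepsilon g(\ell)\bigr)\to0.
\]

Now suppose that $b_n\ge cg(\ell)$ along a subsequence. Take $\eta\le\min(1/20,c/3)$ and $\omega=\psi_-^{-1}\circ\psi_+$. Then $\omega(0)=0$, $1\le\omega'\le2$ and $\omega(z)-z=\eta g(z)+\eta g(\omega(z))$. By concavity of $g$,
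\[
\eta g(z)\le\omega(z)-z\le3\eta g(z),\qquad z\ge0.
\]
Hence $\omega'(z)e^{z-\omega(z)}\to0$, and we can choose $\theta$ so that $Q(z)=e^{-\omega(z)}$ for large $z$. With $K=1$ we have $z_j=\ln(n/m_n)<\ell$, and
\[
nQ(z_j)/k\ge(m_n/k)e^{-3\eta g(\ell)}\ge1
\]
for large $j$. So the proposition applies. The d.f. of $\psi_+(Z_i')$ eventually coincides with that of $\psi_-(Z_i)$. By Lemma \ref{L4}, the d.f.'s of $J(\psi_+(Z_i'))$ and $J(\psi_+(Z_i))$ lie in $\Theta_r^-$ and $\Theta_r^+$ respectively. \hfill$\square$

\subsection{The proof of Theorem \ref{T2}}

\emph{Sufficiency.} We use a pathwise form of the comparison argument of \cite{R}. Suppose that $m_n=o(k)$. By Lemma \ref{L2}, with probability tending to one, $X_{(n-k)}>x_0$ and $\xi_{(n-k)}\le2\ell$. We work on this event. If $F\in\Theta_r^-$, then
\[
V_i\le V_i^*-\varepsilon\bigl(g(\xi_{(n-k)}+V_i^*)-g(\xi_{(n-k)})\bigr).
\]
If $F\in\Theta_r^+$ and $y=\Lambda_0(X_{(n-k)})$, then
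\[
V_i\ge V_i^*+\varepsilon\bigl(g(y+V_i)-g(y)\bigr).
\]
In the second case $V_i\ge V_i^*$, and $y\le2C_F\ell$ if $r>0$. Since $g(t+s)-g(t)\ge(t+1)^{-r}\min(s,1)$ for $s,t\ge0$, we obtain
\begin{equation}\label{comp}
\pm(V_i-V_i^*)\ge c\,\ell^{-r}\min(V_i^*,1),\qquad0\le i<k,\quad F\in\Theta_r^\pm.
\end{equation}
If $\delta_n\ell^r\to0$, then $m_n=o(k)$ by \eqref{dd}, and $V^*_{\lfloor k/2\rfloor}=\ln2+o_P(\ell^{-r})$ by Lemma \ref{L2}. Together with \eqref{comp}, this shows that \eqref{tV} separates the classes.

\medskip
\emph{Necessity.} Suppose that $\delta_n\ell^r\ge c$ along a subsequence. We construct two sequences whose excesses differ mainly through long clusters. Take $\eta=1/20$ and $z_j=\ell-2$, so that $p_j=e^2k/n$. Put $\rho=\eta g'(z_j)$. Then $\rho\le1/20$ and $\rho\le C\delta_n$.

Let $f_\pm$ be the density of $\psi_\pm(z_j+\xi)-\psi_\pm(z_j)$, where $\xi$ is standard exponential. Since $|\psi_\pm'-1|\le\rho$ on $[z_j,\infty)$, a change of variables gives
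\[
|\ln f_\pm(x)+x|\le2\rho(1+x),\qquad x>0.
\]
Put $f=\min(f_+,f_-)$ and $d_\pm=f_\pm-f$. Then $d_\pm\le4\rho(1+x)e^{4\rho(1+x)}f$, so $d_\pm^2/f\le16\rho^2(1+x)^2e^{(1-x)/2}$. Hence
\begin{equation}\label{fd}
\int f\ge\frac{e^{-2\rho}}{1+2\rho}\ge\frac45,\qquad\int\frac{d_\pm^2}f\le C\rho^2,\qquad\int d_\pm\le C\rho,
\end{equation}
the last bound by the Cauchy--Schwarz inequality.

Define a law $\nu$ on $\{1,\ldots,m_n\}$ by
\[
\nu\{L>m\}=\tfrac12\min(1,na(m)/k),\qquad1\le m<m_n.
\]
Then $\nu(1)\ge1/2$, and the mean $\bar L$ of $\nu$ is at least $k\delta_n^2/2$. Let $\nu^*(L)=L\nu(L)/\bar L$ be the size-biased law. On $I_j$, in the coordinate $x=\psi_\pm(z)-\psi_\pm(z_j)$, put
\begin{equation}\label{mu}
\mu_\pm(dx,\{L\})=p_j\bigl(f(x)\nu(L)+d_\pm(x)\nu^*(L)\bigr)\,dx.
\end{equation}
Summing over $L$ gives $p_jf_\pm(x)\,dx=e^{-z}dz$. Below $z_1$ take $e^{-z}dz$ and $L=1$.

We check \eqref{adm}. By \eqref{fd},
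\[
\mu_\pm\{z\in I_j,\ L>m\}\le p_j\,\nu\{L>m\}\Bigl(1+\frac{C\rho m_n}{\bar L}\Bigr)\le Ca(m)\Bigl(1+\frac{\rho m_n}{k\delta_n^2}\Bigr).
\]
By \eqref{dd}, $k\delta_n^2\ge m_n$ if $m_n\ge2k$, and $m_n/k\le\sqrt2\,\delta_n$ otherwise. In both cases the last bracket is bounded. Let $(Z_i^\pm)$ be built from $\mu_\pm$. By Lemmas \ref{L3} and \ref{L4}, the sequences $X_i^\pm=J(\psi_\pm(Z_i^\pm))$ lie in $\D$ and have marginals in $\Theta_r^\pm$.

Fix a large $j$. Let $\Pi_\pm$ be the Poisson process of points $(x,L,t)$, $2-L\le t\le n$, whose intensity $\pi_\pm$ is $L^{-1}$ times the right side of \eqref{mu}, now taken for all $x>0$. The bound \eqref{high} holds for $\Pi_\pm$ as well. So $\Pi_\pm$ is within $2^{1-j}$ in total variation of the actual process of points of height at least $z_j$ that meet $\{1,\ldots,n\}$.

The points of $\Pi_\pm$ of length one cover the indices independently, each with probability at least $1-e^{-2p_j/5}$. Since $2e^2/5>2$ and $k\to\infty$, they cover more than $k$ indices with probability tending to one. When more than $k$ indices are covered, the excesses are determined by the points $(x,L,t)$, and by the same function for both signs, because the shift $\psi_\pm(z_j)$ cancels. Up to an error $o(1)$, a test based on excesses is therefore a test between $\Pi_-$ and $\Pi_+$.

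Use the inequality $(\sqrt{A+B}-\sqrt{A+B'})^2\le(B-B')^2/A$ for $A>0$ and $B,B'\ge0$, together with $n+L-1\le2n$ and \eqref{fd}. This gives
\[
\mathcal E:=\int\bigl(\sqrt{d\pi_+}-\sqrt{d\pi_-}\bigr)^2\le2np_j\sum_{L:\,\nu(L)>0}\frac{\nu^*(L)^2}{L\nu(L)}\int\frac{(d_+-d_-)^2}f\le\frac{Ck\rho^2}{\bar L}\le C.
\]
Let $P_\pm$ be the laws of $\Pi_\pm$, and let $|\pi_\pm|$ be the total masses of the intensities. Then
\[
\int\sqrt{dP_+dP_-}=e^{-(|\pi_+|+|\pi_-|)/2}\sum_{i\ge0}\frac1{i!}\Bigl(\int\sqrt{d\pi_+d\pi_-}\Bigr)^i=e^{-\mathcal E/2}.
\]
By the Cauchy--Schwarz inequality, the sum of the error probabilities of any test between $P_-$ and $P_+$ is at least $\int\min(dP_+,dP_-)\ge e^{-\mathcal E}/2$. This is bounded away from zero. \hfill$\square$

\subsection{The proof of Theorem \ref{T3}}

Suppose that (a) holds. Then $m_n=o(k)$. By Lemma \ref{L2}, with probability tending to one at least $k/2$ of the $V_i^*$ exceed $1/2$. Averaging \eqref{comp} gives $\pm(R_{k,n}-R^*)\ge c\ell^{-r}/4$ for $F\in\Theta_r^\pm$. Since $R^*-1=O_P(\Delta_n)=o_P(\ell^{-r})$,
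\[
P\bigl(\pm(R_{k,n}-1)\ge c\ell^{-r}/5\bigr)\to1.
\]
By \eqref{dd}, $\sqrt k\,\ell^{-r}\ge(\Delta_n\ell^r)^{-1}\to\infty$, and (b) follows. If $F$ eventually coincides with $F_0$, then $R_{k,n}=R^*$ with probability tending to one, so $R_{k,n}-1=O_P(\Delta_n)$. The assertion on the two-sided test follows, because $\ell^{-r}\gg(\Delta_n\ell^{-r})^{1/2}\gg\Delta_n$.

Clearly (b) implies (c), with the threshold of \eqref{tR}.

Suppose now that (c) holds. By Theorem \ref{T2}, $\delta_n\ell^r\to0$, and so $m_n=o(k)$. Assume, contrary to (a), that $\Delta_n\ell^r\ge c_0>0$ along a subsequence. Along it $\delta_n=o(\Delta_n)$. Take $z_j=\ell$ and the first marginal $e^{-z}dz$. Give a point of height $z\in I_j$ the length
\[
L(z)=\#\{0\le m<m_n:\ a(m)>e^{-z}\},
\]
and give length one to the points below $z_1$. Since $L(z)>m$ implies $e^{-z}<a(m)$, condition \eqref{adm} holds with $C_0=1$. Let $(Z_i)$ be the resulting sequence. Let $S_i$ be the sum of $(z-\ell)_+$ over all points covering $i$, and put $S=S_1+\ldots+S_n$. We show that (c) forces $S$ to concentrate on a scale smaller than $k\Delta_n$, and then that this is impossible.

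\medskip
\emph{Step 1.} Fix $\eta\in(0,1/20]$, and let $R^\pm$ be the statistic $R_{k,n}$ of the sequence $J(\psi_\pm(Z_i))$. By Lemmas \ref{L3} and \ref{L4} and by (c), $P(R^-\le c_n<R^+)\to1$. Both sequences have $\xi_i=\lambda(Z_i)$, so they share the same $R^*$. By Lemma \ref{L2}, $P(Z_{(n-k)}\ge\ell-1)\to1$ and $R^*\to1$ in probability.

For large $n$ we have $|\psi_\pm'/\lambda'-1|\le2\eta\ell^{-r}$ on $[\ell-1,\infty)$. So, with probability tending to one, $|R^\pm-R^*|\le3\eta\ell^{-r}$, and hence
\[
|R^*-c_n|\le3\eta\ell^{-r}\le3\eta\Delta_n/c_0.
\]

Both $S_i$ and $(\xi_i-\ell)_+$ are at least $(Z_i-\ell)_+$, and both have mean $e^{-\ell}$. Moreover,
\[
E(Z_i-\ell)_+=\int_\ell^\infty\bigl(1-\exp(-e^{-z})\bigr)dz\ge e^{-\ell}-e^{-2\ell}/4.
\]
Therefore $E|S-T(\ell)|\le ke^{-\ell}/2=o(k\Delta_n)$. Also $kR^*-T(\ell)=O_P(k\delta_n)=o_P(k\Delta_n)$. Neither $S$ nor $c_n$ depends on $\eta$, and $\eta$ can be arbitrarily small. Thus, along the subsequence,
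\begin{equation}\label{conc}
S-kc_n=o_P(k\Delta_n).
\end{equation}

\emph{Step 2.} Put $t^*=\ln(4k/m_n)$. For large $j$ we have $t^*\ge2\ln2$ and $m_n\le n/2$, and $\ell+t^*<z_{j+1}$ by \eqref{sparse}. Let $S'$ be the contribution to $S$ of the points with heights in $(\ell,\ell+t^*]$ whose covered indices all lie in $\{1,\ldots,n\}$. It is independent of $S-S'$. It is a compound Poisson variable with jumps at most $m_nt^*$ and with variance
\[
\sigma^2=\int_\ell^{\ell+t^*}(n-L(z)+1)L(z)(z-\ell)^2e^{-z}dz\ge\frac k2\sum_{m=0}^{m_n-1}\int_{t_m}^{t^*}t^2e^{-t}dt,
\]
where $t_m=\ln_+\bigl(k/(na(m))\bigr)$. By \eqref{mn}, $t_m\le t^*-\ln2$. Restrict each integral first to $[t_m,t_m+\ln2]$ and then to $[t^*-\ln2,t^*]$. This gives the two bounds
\begin{equation}\label{sig}
\sigma^2\ge ck\sum_{m=0}^{m_n-1}(1+t_m)^2e^{-t_m}\ge ck^2\Delta_n^2,\qquad\sigma^2\ge c(m_nt^*)^2.
\end{equation}

Let $U$ be the difference of two independent copies of $S'$. The fourth cumulant of $S'$ is at most $(m_nt^*)^2\sigma^2$. So $EU^2=2\sigma^2$ and $EU^4\le2(m_nt^*)^2\sigma^2+12\sigma^4\le C\sigma^4$. By the Paley--Zygmund inequality, $P(|U|>\sigma)\ge c_1>0$. Consequently,
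\[
\sup_xP(|S-x|\le\sigma/2)\le\sup_xP(|S'-x|\le\sigma/2)\le\sqrt{1-c_1}.
\]
By the first bound in \eqref{sig}, this contradicts \eqref{conc}. So (c) implies (a). \hfill$\square$

\end{document}
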